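# A Fourth-Root Limit on the Number of Quantile Levels in Reduced-Rank GMM Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian, Zhao and Ma (2019) fit $K$ linear quantile regressions jointly by the generalized method of moments (GMM), under a rank constraint on the slopes. For fixed $K$, a correct constraint never increases the asymptotic variance. We determine, up to logarithmic factors, how far this conclusion extends when $K$ grows with the sample size $n$. We assume a smooth, correctly specified model of known reduced rank, a fixed number of bounded continuous covariates, and $K\le n^{1/3-\eta}$ equally spaced levels in a compact subinterval of $(0,1)$, for some $\eta>0$. Up to logarithms, the global minimizer of the GMM criterion lies within $(K/n)^{2/3}$ of its linear approximation. For $K\ge n^{1/4}$, we prove a matching lower bound at every level where the slope is bounded away from zero. The normal theory therefore holds below $n^{1/4}$ levels and fails above. Beyond this threshold, imposing the true rank gives a slower rate of convergence than fitting each level separately.

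**Key words and phrases:** Cube-root asymptotics; Generalized method of moments; Lower bound; Many moment conditions; Quantile regression; Reduced-rank regression.

## 1. Introduction

Quantile regressions (Koenker and Bassett; 1978) can be estimated more precisely when their coefficients are linked across levels. Zou and Yuan (2008) and Zhao and Xiao (2014) use a common slope as the link. Firpo et al. (2022) impose parametric restrictions by GMM and allow the number of levels to diverge. In such problems, adding levels to an optimally weighted procedure can only lower the variance formula, which suggests using a fine grid.

Lian, Zhao and Ma (2019), henceforth LZM, require only that the matrix of slopes have low rank. They recommend an optimally weighted GMM estimator, called GMMRR. For a fixed number $K$ of levels, their Theorem 4 and Remark 5 show that it is asymptotically normal and at least as efficient as the unconstrained estimator.

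We show that this guarantee ends at about $n^{1/4}$ levels. For smooth reduced-rank models with bounded continuous covariates, and for $K\le n^{1/3-\eta}$ equally spaced interior levels, the largest error of the GMMRR slopes has order

$$n^{-1/2}+(K/n)^{2/3},$$

up to logarithmic factors. The lower bound holds in every such model, including the first two simulation models of LZM. It applies to global minimizers of both their exact criterion and the smoothed criterion that they use for computation.

The following heuristic explains the exponent. The criterion is a chi-squared statistic for the covariate totals in the bins between consecutive quantile planes. The rank constraint prevents these totals from being fitted exactly, so each bin retains a residual of order $(n/K)^{1/2}$. An observation that changes bins then alters the criterion by about $\pm(K/n)^{1/2}$. Moving all planes by $\delta$ transfers about $Kn\delta$ observations, which creates noise of order $K\delta^{1/2}$. This balances the signal $n\delta^2$ at $\delta=(K/n)^{2/3}$. The main difficulty in a proof is that order $K$ free parameters adapt to this noise simultaneously.

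The closest statistical results are of two kinds. For smooth moments, GMM with a growing number $q$ of moment conditions is studied by Koenker and Machado (1999), who require $q^3/n\to0$, and by Donald, Imbens and Newey (2003). The failure found here occurs well inside that range. For a fixed number of discontinuous moments, Hong and Li (2024) and Kang, Lee and Song (2025) show that misspecification leads to the cube-root behavior of Kim and Pollard (1990). Our model is correctly specified, and the sampling noise in the overidentifying restrictions plays the part of the misspecification.

Our criterion resembles the energy of an elastic curve in a Brownian potential, studied by Otto, Palmieri and Wagner (2025) and Dembin, Elboim and Peled (2025). The exponent $2/3$ is the scaling exponent of that model, and we borrow from this literature the idea of shifting the environment together with the curve. We combine it with the coupling approach to fluctuation lower bounds of Chatterjee (2019). Their theorems do not apply directly, because here the potential and the center of the quadratic term come from the same sample.

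Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Methods

### 2.1 The rank-constrained GMM estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb R^p$ and $Z_i=(1,X_i^T)^T$. The conditional $\tau$th quantile is $Z^T\theta(\tau)$, where $\theta(\tau)=(a(\tau),\beta(\tau)^T)^T$.

Fix $0<\tau_L<\tau_U<1$, and take levels $\tau_L=\tau_1<\dots<\tau_K=\tau_U$ with common spacing $\Delta$. Put $\tau_0=0$, $\tau_{K+1}=1$, $\Delta_k=\tau_{k+1}-\tau_k$, $\theta_k=\theta(\tau_k)$ and $\beta_k=\beta(\tau_k)$. For a sequence $x=(x_1,\dots,x_K)$ of vectors, set $x_0=x_{K+1}=0$ and $\nabla x_k=x_{k+1}-x_k$.

For $\sigma\in[0,1]$, define

$$g_k(\vartheta_k)=n^{-1/2}\sum_{i=1}^nZ_i\left\{\Phi\!\left(\frac{Z_i^T\vartheta_k-Y_i}{\sigma n^{-1/2}}\right)-\tau_k\right\},$$

where the normal cdf $\Phi$ is replaced by $I(Y_i\le Z_i^T\vartheta_k)$ if $\sigma=0$. Let $V_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$ and $\widehat C=n^{-1}\sum_iZ_iZ_i^T$. The criterion is

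$$Q_n(\vartheta)=g^T(V^{-1}\otimes\widehat C^{-1})g=\sum_{k=0}^K\frac{\nabla g_k^T\widehat C^{-1}\nabla g_k}{\Delta_k}.\tag{2.1}$$

For $\sigma=0$, this is criterion (2.6) of LZM with their sample weight matrix. For $\sigma=1$, it is the smoothed version in their Section 2.4.

Let $\widehat\theta$ be any measurable minimizer of $Q_n$, to within $1/n$, over parameters whose slope matrix has rank at most $r$. Denote its slopes by $\widehat\beta_k$. The criterion and the constraint are invariant under nonsingular affine changes of $X$. We therefore take $E(ZZ^T)=I$ without loss of generality.

### 2.2 The linear approximation

Define

$$\langle x,y\rangle=\sum_{k=0}^K\frac{\nabla x_k^T\nabla y_k}{\Delta_k},\qquad \|x\|^2=\langle x,x\rangle,\qquad |x|_\infty=\max_k|x_k|.$$

Write $\beta(\tau)=DA(\tau)$ and $A_k=A(\tau_k)$, where $D$ is $p\times r$ and $(D,D_\perp)$ is orthogonal. Let $N$ be $D_\perp$ with a zero first row added. The tangent space of the constraint is

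$$\mathcal H=\{h:\ N^Th_k=\Gamma A_k\text{ for all }k,\text{ for some }(p-r)\times r\text{ matrix }\Gamma\}.$$

The conditional density at the $\tau$th quantile is $f(\tau,X)=1/\{Z^T\theta'(\tau)\}$. Put $J(\tau)=E\{f(\tau,X)ZZ^T\}$, and write $f_k$ and $J_k$ for the values at $\tau_k$. Let $(Jh)_k=J_kh_k$, and let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $J\mathcal H$. The linear approximation to $\sqrt n(\widehat\theta-\theta)$ is

$$h^{L}=-J^{-1}\Pi g^0,\qquad g_k^0=n^{-1/2}\sum_iZ_i\{I(Y_i\le Z_i^T\theta_k)-\tau_k\}.$$

Its covariance matrix is exactly formula (3.5) of LZM. We write $\Sigma_k=\operatorname{cov}(h_k^L)$.

## 3. Theoretical Results

### 3.1 Regularity conditions

The law of $(X,Y)$ is fixed, and we assume the following.

**C1.** $X$ is bounded and has a Lebesgue density.

**C2.** On a neighborhood of $[\tau_L,\tau_U]$, the linear quantile model holds, $\theta(\cdot)$ has three continuous derivatives, and $Z^T\theta'(\tau)$ is bounded below by a positive constant.

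**C3.** The vectors $\beta(\tau)$, $\tau\in[\tau_L,\tau_U]$, span a space of dimension $r$, where $1\le r<p$.

**C4.** $K\to\infty$ and $K\le n^{1/3-\eta}$ for some $\eta>0$.

Conditions C1–C3 hold in Examples 1 and 2 of LZM, which are Gaussian location and location-scale models.

### 3.2 Accuracy of the linear approximation

**Theorem 1.** *Under C1–C4, $|h^L|_\infty=O_p(1)$. Moreover, there is a constant $c$ such that, with probability tending to one,*

$$\max_{k}\,|\widehat\theta_k-\theta_k-n^{-1/2}h_k^L|\le(K/n)^{2/3}(\log n)^c.$$

### 3.3 A matching lower bound

Fix $b\ne0$ such that $b^T\beta(\tau)=0$ on $[\tau_L,\tau_U]$. Such a vector exists by C3. For example, $b$ may select a covariate that has no effect. Let $j=j_n$ be any sequence of indices for which $|\beta_j|$ is bounded away from zero.

**Theorem 2.** *Assume C1–C4 and $K\ge n^{1/4}$, and let $b$ and $j$ be as above. There is a constant $c$ such that*

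$$\sup_{x\in\mathbb R}\ \operatorname{pr}\left\{|b^T\widehat\beta_j-x|\le(K/n)^{2/3}(\log n)^{-c}\right\}\to0.$$

**Corollary 1.** *Assume C1–C4, let $b$ and $j$ be as above, and put $s_n^2=(0,b^T)\Sigma_j(0,b^T)^T$. Then $s_n$ is bounded away from zero and infinity, and the following hold for some constant $c$.*

*(i) If $K\le n^{1/4}(\log n)^{-c}$, then $\sqrt n\,b^T(\widehat\beta_j-\beta_j)/s_n\to N(0,1)$ in distribution.*

*(ii) If $K\ge n^{1/4}(\log n)^{c}$, then $\sqrt n\,|b^T(\widehat\beta_j-\beta_j)|\to\infty$ in probability.*

*In both cases, the separate quantile regression estimators $\widetilde\theta_k$ satisfy $\max_k|\widetilde\theta_k-\theta_k|=O_p(n^{-1/2})$.*

**Remark 1.** In case (ii), an interval centered at $b^T\widehat\beta_j$ with length $O_p(n^{-1/2})$ has coverage tending to zero. Thus, a Wald test based on formula (3.5) of LZM declares an irrelevant covariate significant with probability tending to one. Because Theorem 2 is uniform in $x$, no deterministic bias correction removes the problem.

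**Remark 2.** In a location model, $f_k(X)$ does not depend on $X$. The optimal criterion (2.7) of LZM, with the true densities and the sample weight matrix, then reduces to (2.1). In this case, our results also cover their oracle estimator.

### 3.4 The gain from additional levels

Staying below the threshold costs nothing to first order.

**Theorem 3.** *Under C1–C3, there are matrices $\Sigma_\infty(\tau)$ and a constant $C$, neither depending on $K$, such that, for all large $K$ and all $k$,*

$$\Sigma_\infty(\tau_k)\preceq\Sigma_k\preceq(1+CK^{-2})\,\Sigma_\infty(\tau_k).$$

## 4. Discussion

The variance formula for GMMRR approaches its limit at rate $K^{-2}$, while the estimator stops obeying that formula near $K=n^{1/4}$. A slowly growing grid, such as one with about $n^{1/5}$ levels, attains the limiting variance and avoids the failure.

The lower bound concerns this estimator and is not an information bound, as the comparison with $\widetilde\theta$ shows. It does not cover iterations stopped away from the global minimum, bandwidths larger than $n^{-1/2}$, or the rank-constrained check-loss estimator. We have not determined the powers of $\log n$ or the limit law at $K\asymp n^{1/4}$. Grids that violate C4, or that approach zero and one, also remain to be studied.

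## Supplementary Material

### S1. Notation and preliminary lemmas

Constants $c,C>0$ do not depend on $n$ or $K$, and may change from line to line. We write $x\lesssim y$, or $x=\widetilde O(y)$, if $|x|\le(\log n)^Cy$ with probability tending to one, uniformly in the arguments under consideration. Put

$$\lambda=Kn^{-1/4},\qquad \varepsilon=(K^3/n)^{1/2}\le n^{-3\eta/2}.$$

Write $Y_i=F^{-1}(U_i\mid X_i)$, with $U_i$ uniform and independent of $X_i$. We use the elementary bounds

$$|x|_\infty\le\sum_k|\nabla x_k|\le\|x\|\le CK|x|_\infty.$$

By C3, $K^{-1}\sum_kA_kA_k^T\succeq cI$ for large $K$. Hence $h\in\mathcal H$ determines its matrix $\Gamma$, and $|\Gamma|\le C|h|_\infty$.

Let $P(\tau)$ be the Euclidean projection onto the columns of $J(\tau)^{-1}N$, and let $(Px)_k=P_kx_k$ with $P_k=P(\tau_k)$. The functions $J$, $J^{-1}$ and $P$ are twice continuously differentiable. By the product rule, they act as uniformly bounded operators for $\|\cdot\|$.

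**Lemma S1.** *For every $x$, the sequence $J^{-1}(I-P)x$ belongs to $\mathcal H$ and has $\Gamma=0$. Moreover,*

$$|\langle y,Px\rangle|\le C\|y\|\,|x|_\infty\quad(y\in J\mathcal H),\qquad |\Pi x|_\infty\le C|x|_\infty.$$

*Proof.* The first claim follows from $N^TJ_k^{-1}(I-P_k)=0$.

Let $y\in J\mathcal H$ and $L=J^{-1}N$. Then $P_ky_k=\pi_k=\pi(\tau_k)$, where $\pi=L(L^TL)^{-1}\Gamma A$ has $C^2$ norm at most $C\|y\|$. Put $z=Px$. The terms $k=0,K$ of $\langle y,z\rangle$ are $O(\|y\||x|_\infty)$. For the other terms, write

$$\nabla y_k^T\nabla z_k=(P_k\nabla y_k)^T\nabla z_k+\nabla y_k^T(I-P_k)\nabla z_k.$$

Since $(I-P_k)\nabla z_k=(\nabla P_k)z_{k+1}=O(\Delta|x|_\infty)$, the second part contributes $O(\|y\||x|_\infty)$. For the first part, the sequence

$$P_k\nabla y_k/\Delta=\nabla\pi_k/\Delta-(\nabla P_k/\Delta)y_{k+1}$$

has supremum and total variation at most $C\|y\|$. Summation by parts gives the first inequality.

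That inequality implies $\|\Pi Px\|\le C|x|_\infty$. The identity $\Pi x=(I-P)x+\Pi Px$ now gives the second. ∎

**Lemma S2.** *Let $\psi_k(X)$ be uniformly bounded vectors of fixed dimension. Let $W_k(x)$ be the centered version of*

$$n^{-1/2}\sum_iZ_iI\{U_i\le\tau_k+n^{-1/2}\psi_k(X_i)^Tx\}.$$

*With probability at least $1-n^{-10}$, for all $k$, all $|x|,|x'|\le n$ and all $\delta\ge0$,*

$$|W_k(x)-W_k(x')|\le Cn^{-1/4}(|x-x'|+n^{-1/2})^{1/2}\log n,$$

$$\#\{i:|U_i-\tau_k-n^{-1/2}\psi_k(X_i)^Tx|\le\delta\}\le C(1+n\delta)\log n.$$

*The same holds if the sample size is Poisson with mean $n$.*

*Proof.* A difference of two summands is bounded and has second moment at most $Cn^{-1/2}|x-x'|$. Each count has mean at most $2n\delta$. Bernstein's inequality and a union bound prove both claims on a grid of mesh $n^{-1/2}$, with dyadic $\delta\in[1/n,2]$. Rounding to the grid moves a threshold by $O(1/n)$, and the count bound controls the resulting error. Bernstein's inequality also holds for Poisson sums. ∎

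**Lemma S3.** *Let $h\mapsto y(h)$ map an index set into $\{\|y\|\le\varrho\}$, where $n^{-1/2}\le\varrho\le n$, and put $d(h,h')=|y(h)-y(h')|_\infty$. Suppose that $T(h)-T(h')$ is centered and sub-Gaussian with variance proxy $\Lambda^2\{d(h,h')+n^{-1/2}\}$. Let $\omega$ be the supremum of $|T(h)-T(h')|$ over pairs with $d\le n^{-1/2}$. With probability at least $1-n^{-10}$, the oscillation of $T$ is at most*

$$C\Lambda\varrho^{1/2}(\log n)^{3/2}+2\omega.$$

*Proof.* The unit ball of the Sobolev space $W^{1,2}[0,1]$ has uniform-norm metric entropy $O(1/\delta)$ at radius $\delta$ (Birman and Solomjak; 1967). By linear interpolation, the index set has $\delta$-nets of log-cardinality at most $C\varrho/\delta$. Chain through the $O(\log n)$ dyadic radii from $n^{-1/2}$ to the first one exceeding $2\varrho$. By a union bound, all links at radius $\delta$ are at most

$$C\Lambda\delta^{1/2}(\varrho/\delta+\log n)^{1/2}\le C\Lambda(\varrho\log n)^{1/2}.$$

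Summing over the radii proves the lemma. ∎

### S2. Linearization and localization

Let $H$ be deterministic, with $(\log n)^2+\lambda^{2/3}\le H\lesssim K^{1/2}$.

For $h\in\mathcal H$, write $h_k=(h_{k0},\,Du_k+D_\perp\Gamma A_k)$. Define a parameter of rank at most $r$ by

$$\vartheta_k(h)=\big(a(\tau_k)+n^{-1/2}h_{k0},\ (D+n^{-1/2}D_\perp\Gamma)(A_k+n^{-1/2}u_k)\big).$$

Then

$$|\vartheta(h)-\theta-n^{-1/2}h|_\infty\le C|h|_\infty^2/n.\tag{S.1}$$

Conversely, let $\vartheta$ have a slope matrix $B$ of rank at most $r$, and let $|\vartheta-\theta|_\infty=\delta$ be small. Then $D^TB$ has rank $r$, so $D_\perp^TB=MD^TB$ for a matrix $M$ with $|M|\le C\delta$. Thus $\vartheta=\vartheta(h)$ with $|h|_\infty\le C\sqrt n\,\delta$.

The smoothed indicator is the average of $I(Y\le Z^T\vartheta_k+n^{-1/2}t)$ over $t\sim N(0,\sigma^2)$. Let $\mu$ be this law conditioned on $|t|\le\log n$. Using $\mu$ instead changes $g$ uniformly by less than any power of $n^{-1}$. Define

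$$\phi_k(U,X;x)=\int I\{U\le\tau_k+n^{-1/2}f_k(X)(Z^Tx+t)\}\,\mu(dt),$$

$$G_k(x)=n^{-1/2}\sum_iZ_i\{\phi_k(U_i,X_i;x)-\tau_k\}=g_k^0+J_kx+R_k(x).$$

The last equality defines $R_k$. We write $G(h)$ and $R(h)$ for the sequences $G_k(h_k)$ and $R_k(h_k)$. For $|x|,|x'|\le2H$, the symmetry of $\mu$ shows that $R_k(x)$ is centered, and Lemma S2 gives

$$|R_k(x)|\lesssim n^{-1/4}H^{1/2},\qquad |R_k(x)-R_k(x')|\lesssim n^{-1/4}(|x-x'|+n^{-1/2})^{1/2}.\tag{S.2}$$

By C2 and (S.1), the thresholds for $U$ in $g\{\vartheta(h)\}$ and in $G(h)$ differ by $O(H^2/n)$. The count bound in Lemma S2 and (S.2) therefore yield, for $|h|_\infty\le2H$,

$$\|g\{\vartheta(h)\}-G(h)\|\lesssim\varepsilon H^2K^{-1/2},\qquad\|R(h)\|\lesssim\lambda H^{1/2}\lesssim(\varepsilon K)^{1/2}.\tag{S.3}$$

We also have $E\|g^0\|^2=(p+1)K$ and $\widehat C=I+O_p(n^{-1/2})$. Consequently, $Q_n(\theta)=O_p(K)$, and

$$Q_n\{\vartheta(h)\}=\|G(h)\|^2+\widetilde O(\varepsilon H^2),\qquad \|G(h)\|\lesssim K^{1/2},\tag{S.4}$$

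uniformly on

$$\mathcal D=\{h\in\mathcal H:\ |h|_\infty\le2H,\ \|Jh\|\le K^{1/2}\log n\}.$$

We next locate the minimizer. For a unit vector $u$, the function $t\mapsto u^Tg_k(\theta_k+tu)$ is nondecreasing. Its mean is at least $c\sqrt n\,t-C$ for $0\le t\le c$. Since half-spaces form a VC class, its deviation from the mean is uniformly $O_p(1)$. Hence, uniformly in $k$, $u$ and $t\ge0$,

$$u^Tg_k(\theta_k+tu)\ge c\sqrt n\min(t,c)-O_p(1).\tag{S.5}$$

Now $Q_n(\widehat\theta)=O_p(K)$ gives $|g(\widehat\theta)|_\infty\le\|g(\widehat\theta)\|=O_p(K^{1/2})$. By (S.5), with probability tending to one, $\widehat\theta=\vartheta(\widehat h)$ for some $\widehat h\in\mathcal H$, and $|\widehat h|_\infty=O_p(K^{1/2})$.

Call $H$ *admissible* if it lies in the range above and $\operatorname{pr}(|\widehat h|_\infty\le H)\to1$. We have shown that $2K^{1/2}(\log n)^2$ is admissible. By (S.3), $\|J\widehat h\|=O_p(K^{1/2})$. Thus, for any admissible $H$, $\widehat h\in\mathcal D$ with probability tending to one.

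### S3. Separating the observations near the quantile planes

Take $w=C_0Hn^{-1/2}$, with $C_0$ so large that all thresholds in $\phi_k(\cdot\,;x)$, $|x|\le2H$, lie within $w/2$ of $\tau_k$. Put $I_k=(\tau_k-w,\tau_k+w]$ and $\kappa=2w/\Delta$. Then

$$\kappa\lesssim\varepsilon,\qquad\kappa K\asymp\lambda^2H,\qquad\kappa K^{1/2}\asymp\varepsilon H.$$

Add an interval at each end of $(0,1)$ to $\bigcup_kI_k$, so that the resulting set $\mathcal R$ occupies a fraction $\kappa$ of every bin $(\tau_k,\tau_{k+1}]$. Call observation $i$ *near* if $U_i\in\mathcal R$, and *far* otherwise.

Let $s$ be the contribution of the near observations to $g^0$, and put $S(h)=s+R(h)$. This process depends only on the near observations. We have $Es=0$ and $E\|s\|^2=(p+1)\kappa K$. With Bernstein's inequality and (S.2), this gives, for $|h|_\infty\le2H$,

$$|s|_\infty+|S(h)|_\infty\lesssim\kappa^{1/2},\qquad\|s\|+\|S(h)\|\lesssim\lambda H^{1/2}.\tag{S.6}$$

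**Lemma S4.** *There is a vector $\xi\sim N\{0,(1-\kappa)V\otimes I\}$ such that $\|g^0-s-\xi\|\lesssim Kn^{-1/2}$. It is a function of the far observations, their indices and auxiliary randomness, and it is independent of the near observations.*

*Proof.* Condition on the indices of the $n'$ far observations. Their bin counts $n_k$ are multinomial with probabilities $\Delta_k$. By Komlós, Major and Tusnády (1975), a uniform empirical process can be coupled with a Brownian bridge $\mathbb B$ with uniform error $O_p(n'^{-1/2}\log n')$. Apply this coupling to the counts.

Given the counts, the covariate total $T_k$ in bin $k$ is a sum of $n_k$ independent copies of $X$. Zhai (2018) shows that a normalized sum of $m$ i.i.d. centered vectors in $\mathbb R^p$, bounded by $M$, is within $5p^{1/2}M(1+\log m)m^{-1/2}$ of its Gaussian limit in quadratic Wasserstein distance. Hence there are independent standard normal vectors $\zeta_k$, independent of the counts and of $\mathbb B$, with $E|T_k-n_k^{1/2}\zeta_k|^2\le C\log^2n$.

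Since $E\{n_k^{1/2}-(n'\Delta_k)^{1/2}\}^2\le1$, the errors $e_k=T_k-(n'\Delta_k)^{1/2}\zeta_k$ satisfy

$$\sum_k\Delta_k^{-1}\Big|e_k-\Delta_k\sum_le_l\Big|^2\le\sum_k\Delta_k^{-1}|e_k|^2\lesssim K^2.$$

Define $\xi'$ through its increments,

$$\nabla\xi'_k=\Big(\mathbb B(\tau_{k+1})-\mathbb B(\tau_k),\ \Delta_k^{1/2}\zeta_k-\Delta_k\sum_l\Delta_l^{1/2}\zeta_l\Big).$$

Then $\|g^0-s-(n'/n)^{1/2}\xi'\|\lesssim Kn^{-1/2}$. The conditional law of $\xi'$ is $N(0,V\otimes I)$ for every index set, which gives the independence. Since $n'/n=1-\kappa+O_p(n^{-1/2})$, we may take $\xi=(1-\kappa)^{1/2}\xi'$. ∎

The vector $\xi$ is isotropic for $\langle\cdot,\cdot\rangle$, so $\xi^\perp=\xi-\Pi\xi$ is independent of $\Pi\xi$. Put

$$y(h)=\Pi\xi+Jh+(I-P)S(h).$$

By Lemma S1, $y(h)\in J\mathcal H$. By Lemma S4,

$$\|G(h)-\xi^\perp-y(h)-PS(h)\|\lesssim Kn^{-1/2}.\tag{S.7}$$

Define $\Psi(h)=2\langle\xi^\perp,PS(h)\rangle+\|PS(h)\|^2$. On $\mathcal D$, expansion (S.4) becomes

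$$Q_n\{\vartheta(h)\}=\|\xi^\perp\|^2+\|y(h)\|^2+2\langle y(h),PS(h)\rangle+\Psi(h)+\widetilde O(\varepsilon H^2).\tag{S.8}$$

By Lemma S1 and (S.6), the third term has absolute value at most $\|y(h)\|^2/2+\widetilde O(\kappa)$.

**Lemma S5.** *Uniformly in $n^{-1/2}\le\varrho\le n^{1/2}$, the oscillation of $\Psi$ over $\{h\in\mathcal D:\|y(h)\|\le\varrho\}$ is $\widetilde O(\lambda\varrho^{1/2}+\varepsilon H^2)$.*

*Proof.* By a union bound, it suffices to treat each dyadic $\varrho$.

*The linear term.* Condition on $\Pi\xi$ and on near observations that satisfy (S.2). The definition of $y$ gives

$$|h-h'|_\infty\le C|y(h)-y(h')|_\infty+C|R(h)-R(h')|_\infty.$$

Together with (S.2), this implies $|h-h'|_\infty\lesssim|y(h)-y(h')|_\infty+n^{-1/2}$. Therefore

$$\|PS(h)-PS(h')\|\lesssim\lambda\{|y(h)-y(h')|_\infty+n^{-1/2}\}^{1/2}.$$

Lemma S3 applies to the Gaussian process $\langle\xi^\perp,PS(h)\rangle$, with $\Lambda\lesssim\lambda$ and $\omega\lesssim\|\xi^\perp\|Kn^{-1/2}\lesssim\varepsilon$. Its oscillation is $\widetilde O(\lambda\varrho^{1/2}+\varepsilon)$.

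*Reduction of the quadratic term.* For $1\le k<K$, let $M_k(h)$ be the centered version of

$$n^{-1/2}\sum_iZ_i\big[\{1-\phi_k(U_i,X_i;h_k)\}I(U_i\in I_k)+\phi_{k+1}(U_i,X_i;h_{k+1})I(U_i\in I_{k+1})\big].$$

Then $\nabla S_k$ equals $M_k$ minus $\Delta$ times the centered version of $n^{-1/2}\sum_{\rm near}Z_i$. Hence $\nabla(PS)_k=P_kM_k+\widetilde O(\Delta\kappa^{1/2})$. The two end terms of $\|PS\|^2$ are $\widetilde O(\kappa)$. By (S.6) and the Cauchy–Schwarz inequality,

$$\|PS(h)\|^2=\sum_{k=1}^{K-1}q_k(h)+\widetilde O(\varepsilon H),\qquad q_k(h)=\Delta^{-1}|P_kM_k(h)|^2.$$

Put $\bar y(h)=\Pi\xi+Jh$. On the set in the lemma, $\|\bar y(h)\|\le\varrho'$ for a deterministic $\varrho'\lesssim\varrho+\lambda H^{1/2}$. We now condition on $\xi$ alone, and bound the oscillation of $\sum_kq_k$ over the fixed set $\{h\in\mathcal D:\|\bar y(h)\|\le\varrho'\}$.

We may take the sample size to be Poisson, because conditioning it to equal $n$ multiplies failure probabilities by at most $C\sqrt n$. The observations in different intervals $I_k$ are then independent.

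*The mean.* Given $X$, the function $\phi_k(\cdot,X;h_k)$ is the translate of $\phi_k(\cdot,X;0)$ by $t_k=n^{-1/2}f_kZ^Th_k$. Thus $\int_{I_k}\phi_k^2\,du-t_k$ and $\int_{I_k}(1-\phi_k)^2\,du+t_k$ do not depend on $h$. The variance formula for Poisson sums gives

$$E\sum_kq_k(h)=\text{constant}+\Delta^{-1}\sum_{k=1}^{K-1}E\{|P_kZ|^2(t_{k+1}-t_k)\}.$$

By summation by parts, the last term is $O(KHn^{-1/2})=O(\kappa)$.

*The fluctuation.* Apply Lemma S2 with $\psi_k=(f_kZ^T,1)^T$. Let $E_k$ be the event that its increment bound holds for all thresholds in the closure of $I_k$. This event depends only on the observations in $I_k$, and fails with probability at most $n^{-10}$.

Replace $q_k$ by $q_kI(E_k\cap E_{k+1})$. This changes the sum with probability at most $Kn^{-10}$. Because $E|M_k(h)|^4\le C$, it changes the mean by $O(K^2n^{-5})$. The truncated terms satisfy the deterministic bound

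$$|q_k(h)-q_k(h')|\le C(\log n)^2Kn^{-1/2}H^{1/2}(|h-h'|_\infty+n^{-1/2})^{1/2}.$$

The even-indexed terms are independent, as are the odd-indexed terms. By Hoeffding's inequality, Lemma S3 applies to the centered sum, with the map $\bar y$, with $\Lambda\lesssim\varepsilon H^{1/2}$, and with $\omega\lesssim K^2n^{-3/4}H^{1/2}\le\varepsilon H$. The oscillation of $\|PS\|^2$ is therefore

$$\widetilde O\big\{\varepsilon H^{1/2}(\varrho+\lambda H^{1/2})^{1/2}+\varepsilon H\big\}.$$

The lemma follows because $\varepsilon H^{1/2}\asymp\kappa^{1/2}\lambda$ and $\lambda\le H^{3/2}$. ∎

### S4. Proof of Theorem 1

Since $|g^0|_\infty=O_p(1)$, Lemma S1 gives $|h^L|_\infty=O_p(1)$.

Let $H$ be admissible. We first construct a point at which $y$ is small. Put

$$h^{(0)}=-J^{-1}\Pi\xi,\qquad h^{(m+1)}=-J^{-1}\{\Pi\xi+(I-P)S(h^{(m)})\},\quad m=0,1.$$

By Lemma S1 and (S.6), these points lie in $\mathcal D$ with probability tending to one, and $|h^{(1)}-h^{(0)}|_\infty\lesssim1$. By (S.2), $|h^{(2)}-h^{(1)}|_\infty\lesssim n^{-1/4}$. Since $y(h^{(2)})=(I-P)\{S(h^{(2)})-S(h^{(1)})\}$, a second use of (S.2) gives

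$$\|y(h^{(2)})\|\lesssim Kn^{-3/8}\le\lambda^{2/3}.$$

Let $\varrho$ be the largest of $\|y(\widehat h)\|$, $\|y(h^{(2)})\|$ and $n^{-1/2}$, so that $\varrho\lesssim K^{1/2}$. Compare (S.8) at $\widehat h$ and at $h^{(2)}$. Lemma S5 gives $\varrho^2\lesssim\lambda^{4/3}+\lambda\varrho^{1/2}+\varepsilon H^2$, and hence

$$\|y(\widehat h)\|\lesssim\lambda^{2/3}+\varepsilon^{1/2}H.\tag{S.9}$$

Next,

$$J(\widehat h-h^L)=y(\widehat h)-(I-P)S(\widehat h)+\Pi(g^0-\xi).$$

Lemmas S1 and S4, together with (S.6) and (S.9), show that

$$|\widehat h-h^L|_\infty\lesssim\lambda^{2/3}+\varepsilon^{1/2}H.\tag{S.10}$$

Thus, if $H$ is admissible, so is $(\log n)^C(1+\lambda^{2/3}+\varepsilon^{1/2}H)$ for some $C$. Start from $2K^{1/2}(\log n)^2$ and repeat this step $\lceil1/\eta\rceil$ times. Because $\varepsilon\le n^{-3\eta/2}$, we find that

$$H_*=(\log n)^C(1+\lambda^{2/3})$$

is admissible for some $C$.

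Finally, apply (S.10) with $H=H_*$. Since $\varepsilon^{1/2}\le\min(1,\lambda^{2/3})$, we obtain $|\widehat h-h^L|_\infty\lesssim\lambda^{2/3}$. The theorem follows from (S.1) and the identity $n^{-1/2}\lambda^{2/3}=(K/n)^{2/3}$. ∎

### S5. Proof of Theorem 2

We construct a second sample that has nearly the same law as the first, but on which $b^T\widehat\beta_j$ is substantially larger.

Here $\lambda\ge1$. Take $H=H_*$ and

$$\alpha=\frac{\lambda}{H^{1/2}\log n}.$$

The quantities $\alpha$, $H$ and $\lambda^{2/3}$ agree up to logarithmic factors, and $\alpha=o(H)$. In particular,

$$\lambda H^{1/2}\le H^2,\qquad H^2K^{-1/2}\lesssim\kappa^{1/2}\lesssim\varepsilon^{1/2}.$$

By Lemma S4, (S.6), (S.7) and (S.9),

$$\|G(\widehat h)-(I-\Pi)g^0\|\lesssim H^2,\qquad\|(I-\Pi)g^0-\xi^\perp\|\lesssim H^2.\tag{S.11}$$

Write $\ell=(0,b^T)^T=N\bar b$. For $h\in\mathcal H$, put $\gamma(h)=\ell^Th_j=\bar b^T\Gamma A_j$. Let $v^\circ\in\mathcal H$ satisfy $\langle Jv^\circ,Jh\rangle=\gamma(h)$ on $\mathcal H$. Then $\gamma(h^L)=-\langle Jv^\circ,g^0\rangle$, so

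$$s_n^2=\|Jv^\circ\|^2=\gamma(v^\circ)=\sup_{h\in\mathcal H}\frac{\gamma(h)^2}{\|Jh\|^2}\in[c,C].\tag{S.12}$$

The upper bound follows from $|h|_\infty\le C\|Jh\|$. For the lower bound, take $h_k=\ell A_j^TA_k$. Put $v=\alpha v^\circ$.

**Step 1: a small perturbation tilts the criterion.** Let $\ell^{(k)}$ be the sequence equal to $\ell$ at position $k$ and to zero elsewhere. Put $z_k=\langle\xi^\perp,\ell^{(k)}\rangle$. Since $J_k^{-1}\ell$ lies in the range of $P_k$, we have $|P_k\ell|\ge\ell^TJ_k^{-1}\ell/|J_k^{-1}\ell|\ge c$. Lemma S1 then gives

$$\operatorname{var}(z_k)=(1-\kappa)\big(\|P\ell^{(k)}\|^2-\|\Pi P\ell^{(k)}\|^2\big)\ge cK.$$

Thus $\Omega=\sum_k|z_k|A_kA_k^T$ has mean at least $cK^{3/2}I$. Its entries are $CK$-Lipschitz functions of $\xi$ for $\|\cdot\|$, because $\|\sum_k\pm\ell^{(k)}\|\le CK$ for every choice of signs. By the Gaussian Poincaré inequality, they have variance $O(K^2)$. After reducing $c$, we have $\Omega\succeq cK^{3/2}I$ with probability tending to one.

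On this event, set

$$\nu_k=-2\alpha\operatorname{sign}(z_k)A_k^T\Omega^{-1}A_j,$$

and otherwise set $\nu_k=0$. Then $|\nu_k|\le C\alpha K^{-3/2}$. Define $d_k(h)=\nu_k\ell\ell^Th_k$. On the same event,

$$\langle\xi^\perp,d(h)\rangle=\bar b^T\Gamma\sum_k\nu_kz_kA_k=-2\alpha\gamma(h)\qquad(h\in\mathcal H).\tag{S.13}$$

By C1, the monomials in $X$ of degree at most two are linearly independent in $L^2$. Hence there is a quadratic polynomial $m$ with $E\{m(X)ZZ^T\}=\ell\ell^T$. Put $\rho_k(X)=\nu_km(X)/f_k(X)$, which tends to zero uniformly.

Keep each $X_i$ fixed. If $U_i\in I_k$, move it to $U_i'$ by the increasing bijection of $I_k$ that transforms Lebesgue measure into the measure with density

$$1+\rho_k(X_i)\ \text{ on }\{|u-\tau_k|\le w/2\},\qquad1-\rho_k(X_i)\ \text{ on the rest of }I_k.$$

Leave the other observations unchanged.

Condition on the far observations, their indices and the auxiliary randomness. Then the $\nu_k$ are fixed, and the near observations are i.i.d., with $U$ uniform on $\mathcal R$. Bound the Kullback–Leibler divergence for each near observation by its chi-squared divergence. The expected number of near observations is $n\kappa$, so the divergence between the laws of the two samples is at most

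$$n\kappa\sum_k\frac{2w}{\kappa}\,C\alpha^2K^{-3}\le\frac{C\alpha^2H}{\lambda^2}=\frac{C}{\log^2n}.\tag{S.14}$$

By Pinsker's inequality, their total variation distance tends to zero.

Let $G'$ denote $G$ computed from the new sample. For $|u|\le w/2$, the event $U'\le\tau_k+u$ is the event $U\le\tau_k+(1+\rho_k)u$. Thus $G_k'$ is obtained from $G_k$ by replacing $f_k$ with $f_k+\nu_km$.

Apply Lemma S2 with $\psi_k=(f_kZ^T,mZ^T)^T$. Its uniformity allows $\nu_k$ to be random. For $|h|_\infty\le2H$, we obtain $G'(h)=G(h)+d(h)+e_1(h)$, where

$$|e_1(h)|_\infty\lesssim n^{-1/4}(\alpha HK^{-3/2}+n^{-1/2})^{1/2}\lesssim n^{-1/4}K^{-3/4}H.$$

Consequently,

$$\|e_1(h)\|\lesssim\varepsilon^{1/2}HK^{-1/2},\qquad\|d(h)\|\lesssim H^2K^{-1/2}\lesssim\varepsilon^{1/2}.\tag{S.15}$$

**Step 2: a measure-preserving map shifts the criterion.** Put $c_k(X)=n^{-1/2}f_k(X)Z^Tv_k$, with $c_0=c_{K+1}=0$. For large $n$, $|c_k|\le w$, and the intervals $I_k+c_k$ are disjoint.

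For each $X$, construct a piecewise translation of $(0,1)$ as follows. Send $I_k$ to $I_k+c_k$. Send as much as possible of each gap between the original intervals into the corresponding new gap, including the two end gaps. Match the remaining pieces in increasing order. This map preserves Lebesgue measure and is a bijection up to null sets.

Let $U_i''$ be the image of $U_i'$, and put $Y_i''=F^{-1}(U_i''\mid X_i)$. Double primes will refer to this sample. Because $v$ is deterministic, the map preserves the original sampling law. By (S.14), the law of the new sample is therefore within $o(1)$ of the original law in total variation. Every event about the sample that has probability tending to one also has this property for the new sample.

For $|u|\le w$, the difference

$$\chi_k=I(U''\le\tau_k+c_k+u)-I(U'\le\tau_k+u)$$

does not depend on $u$. Hence, for $|h|_\infty\le2H$,

$$G''(h+v)=G'(h)+Jv+e_2,\qquad e_{2k}=n^{-1/2}\sum_iZ_i\chi_{ki}-J_kv_k,$$

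and $e_2$ does not depend on $h$.

Suppose for the moment that the primed sample has the original law. Then $e_2$ is centered. Given $X$, the variable $\nabla\chi_k$ is nonzero with probability $|\nabla c_k|$. Therefore

$$E\|e_2\|^2\le C\sum_k\frac{E|\nabla c_k|}{\Delta_k}\le CKn^{-1/2}\|v\|\le C\kappa.$$

By (S.14), the bound $\|e_2\|\lesssim\varepsilon^{1/2}$ also holds for the actual primed sample. Combining the two steps gives

$$G''(h+v)=G(h)+Jv+d(h)+e_1(h)+e_2.\tag{S.16}$$

**Step 3: comparison of the minimizers.** Put $h^A=\widehat h$ and $h^B=\widehat h''-v$. With probability tending to one, both points and their translates by $v$ lie in $\mathcal D$. We claim that

$$\|G(h)-\xi^\perp\|\lesssim H^2\qquad\text{for }h\in\{h^A,h^B\}.\tag{S.17}$$

For $h^A$, this follows from (S.11). To treat $h^B$, note that (S.16) gives $\|G''(h+v)-G(h)\|\lesssim H$. Taking $h=-v$ and using (S.3) for both samples shows that $\|(g^0)''-g^0\|\lesssim H^2$. Now take $h=h^B$, and apply the first bound in (S.11) to the new sample and the second bound to the original sample. This proves (S.17).

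At either point, (S.13), (S.15) and (S.17) give

$$\langle G(h),d(h)\rangle=-2\alpha\gamma(h)+\widetilde O(\varepsilon^{1/2}H^2),$$

$$\langle G(h),e_1(h)+e_2\rangle=\langle\xi^\perp,e_2\rangle+\widetilde O(\varepsilon^{1/2}H^2).$$

By Lemma S1, $\langle(I-P)S(h),Jv\rangle=0$ and $|\langle PS(h),Jv\rangle|\lesssim\alpha\kappa^{1/2}$. With Lemma S4, this yields

$$\langle G(h),Jv\rangle=\langle\xi,Jv\rangle+\alpha\gamma(h)+\widetilde O(\varepsilon^{1/2}H).$$

Also, $\|Jv+d+e_1+e_2\|^2=\|Jv\|^2+\widetilde O(\varepsilon^{1/2}H)$. Squaring (S.16), we find that

$$\|G''(h+v)\|^2=\|G(h)\|^2-2\alpha\gamma(h)+C_n+\widetilde O(\varepsilon^{1/2}H^2)\tag{S.18}$$

at both points, with the same random $C_n$.

By (S.4) and the definition of the two estimators,

$$\|G(h^A)\|^2\le\|G(h^B)\|^2+\widetilde O(\varepsilon H^2),$$

$$\|G''(h^B+v)\|^2\le\|G''(h^A+v)\|^2+\widetilde O(\varepsilon H^2).$$

Add these inequalities and use (S.18). Since $H\lesssim\alpha$ and $\varepsilon$ is polynomially small, $\gamma(h^B)\ge\gamma(h^A)-o_p(\alpha)$. By (S.12),

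$$\gamma(\widehat h'')\ge\gamma(\widehat h)+\alpha s_n^2-o_p(\alpha).$$

Let $T=\sqrt n\,b^T\widehat\beta_j$. By (S.1), $T=\gamma(\widehat h)+o_p(\alpha)$, and likewise for $T''$. Thus $T''\ge T+c\alpha$ with probability tending to one. Uniformly in $x$,

$$\operatorname{pr}(T\ge x)\le\operatorname{pr}(T''\ge x+c\alpha)+o(1)\le\operatorname{pr}(T\ge x+c\alpha)+o(1).$$

Hence $\sup_x\operatorname{pr}(x\le T<x+c\alpha)\to0$. Because $n^{-1/2}\alpha\ge(K/n)^{2/3}(\log n)^{-C}$, the theorem follows. ∎

### S6. Proof of Corollary 1

The argument for (S.12) does not use $\lambda\ge1$, so it gives the bounds on $s_n$ in general. By Lemma S1, $\gamma(h^L)$ is a normalized sum of uniformly bounded, centered i.i.d. variables. Part (i) follows from the Lindeberg theorem and Theorem 1. Part (ii) follows from Theorem 2 with $x=0$.

For the last assertion, take $\sigma=0$, so that $\sqrt n\,g_k$ is a subgradient of the convex check loss. Write $\widetilde\theta_k=\theta_k+tu$ with $|u|=1$. If $t>0$, convexity gives $u^Tg_k(\theta_k+tu/2)\le0$. By (S.5), $t=O_p(n^{-1/2})$ uniformly in $k$. ∎

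### S7. Proof of Theorem 3

As in (S.12), $u^T\Sigma_ku=\sup_{h\in\mathcal H}(u^Th_k)^2/\|Jh\|^2$ for every vector $u$.

Let $\mathcal H_\infty$ consist of the $W^{1,2}$ functions $h$ on $[\tau_L,\tau_U]$ that satisfy $N^Th(\tau)=\Gamma A(\tau)$ for some $\Gamma$. Define

$$\|x\|_*^2=\frac{|x(\tau_L)|^2}{\tau_L}+\int_{\tau_L}^{\tau_U}|x'|^2+\frac{|x(\tau_U)|^2}{1-\tau_U},\qquad u^T\Sigma_\infty(\tau)u=\sup_{h\in\mathcal H_\infty}\frac{\{u^Th(\tau)\}^2}{\|Jh\|_*^2}.$$

The supremum is a squared dual Hilbert norm, and hence a quadratic form in $u$. Restriction to the grid maps $\mathcal H_\infty$ into $\mathcal H$, and $\|Jh\|\le\|Jh\|_*$ by the Cauchy–Schwarz inequality. This proves the lower bound.

For the upper bound, extend $h\in\mathcal H$ by interpolating $(I-NN^T)h_k$ linearly and setting $N^Th(\tau)=\Gamma A(\tau)$. On the $k$th interior bin, $|(Jh)''|\le C(|h|_\infty+|\nabla h_k|/\Delta)$. The difference $\|Jh\|_*^2-\|Jh\|^2$ is the integrated squared deviation of $(Jh)'$ from its bin averages. It is therefore at most $C\Delta^2\|h\|^2\le CK^{-2}\|Jh\|^2$. ∎
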